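# A trade-off between storage and function evaluations for solving underdetermined nonlinear systems without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative-free solver for $m$ equations in $n\ge m$ unknowns can store an approximate Jacobian or spend function evaluations in its place. This paper quantifies the exchange. The solver is called repeatedly near a regular point, with different right-hand sides, and must reach a fixed tolerance with a bounded step. For large $n$, we prove that every randomized method with $S\le cmn$ bits of storage needs $\Omega(n^2/(S+n))$ evaluations per call, where $c>0$ is an absolute constant. A corresponding bound is proved for a single smooth system, provided that $m$ exceeds a logarithmic threshold. Two new methods attain the bound for repeated calls up to logarithmic factors, when $S$ is at least a constant multiple of $n$. The first accepts any Jacobian of bounded condition number and requires many more unknowns than equations; $n\ge 2^m$ suffices. The second applies to square systems whose Jacobian at the base point is orthogonal.

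**Mathematical subject classification:** Primary: 65H10; Secondary: 90C56, 68Q17.

**Key words:** underdetermined nonlinear systems, derivative-free methods, limited storage, evaluation complexity, lower bounds.

## 1 Introduction

We study the cost of solving the nonlinear system

$$F(x)=b, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $2\le m\le n$, and only values of $F$ can be computed. Our interest is in the case where there is no room to store an approximation of the Jacobian $J(x)$.

Such systems are seldom solved only once. A feasible method for nonlinear programming must recover feasibility whenever a change in some variables shifts the constraints. In Inexact Restoration [15], the subalgorithm must reduce the infeasibility by a fixed factor, with a step proportional to that infeasibility. What is learned about $F$ in one call can be used in the next, if it can be stored.

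Echebest, Schuverdt and Vignau [8] proposed two methods with this application in mind. DF-SAUNE extends the spectral residual method of [11]. It keeps a few vectors and uses the residual as a direction in each of $\lceil n/m\rceil$ blocks of variables. DF-QNB extends the Broyden method of [12] and keeps an $m\times n$ matrix. The choice between the two is left undecided in [8]. This raises a question that does not depend on either algorithm: how many evaluations must be paid for a given saving in storage?

Dereziński, Epperly and Meyer [6] proved that one linear system needs $\Omega(n)$ products with its matrix when the transpose is unavailable, even if the matrix is orthogonal. Related results appear in [9]. These bounds allow unlimited storage, so they cannot exceed $n$, however many right-hand sides are given.

Lower bounds involving storage were proved for nonsmooth convex minimization by Marsden, Sharan, Sidford and Valiant [14], following a question of Woodworth and Srebro [22]. They were strengthened, and extended to convex feasibility with a separation oracle, in [1, 4, 17, 23]. Smooth problems and quasi-Newton methods are named in [14] as a direction for further work.

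In the present paper we prove a lower bound for (1) and give two methods that nearly attain it. The table shows the number of evaluations per call, averaged over at least $n$ calls. It assumes that $n$ is large and that the tolerance and a bound on the condition number are fixed.

| Storage in bits | Evaluations per call | Further hypotheses | Result |
|---|---|---|---|
| $S\le cmn$ | at least $cn^2/(S+n)$ | none | Theorem 3.2 |
| $Cn$ | $O(n)$ | none | Corollary 2.4 |
| $Cmn\log m$ | $O(1)$ | none | Corollary 2.4 |
| $Cn\le S\le cmn$ | $O\big((n^2/S)\log(mn/S)\big)$ | $n\ge2^m$ | Corollary 4.3 |
| $Cn\le S\le cn^2$ | $O\big((n^2/S)\log^4 n\big)$ | $m=n$, $J(0)$ orthogonal | Theorem 5.2 |

The second and third rows are elementary. By the first, a method with linear storage pays in every call a fixed fraction of the cost of a finite-difference Jacobian. Even with $cmn$ bits it needs $\Omega(n/m)$ evaluations, the order of the number of blocks in DF-SAUNE.

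The separation does not depend on repeated calls. Theorem 3.4 gives single smooth systems that are solved in $O(n)$ evaluations with a stored Jacobian, while halving the residual with $O(n\log n)$ bits takes $\Omega(n^2/\log n)$ evaluations.

Several ideas are borrowed. The lower bound divides a run into segments and counts the possible contents of the memory, as in [2, 14]. The single system reveals its data in sequence, as do the hard functions of [3]. The first method labels variables by subsets, as in the coded caching scheme of Maddah-Ali and Niesen [13] and its version for linear functions [21]. The second is a linear analogue of Hellman's shortcuts for inverting a function [10]. It is also related to the block Krylov inversion of [7], which works in exact arithmetic.

Section 2 defines methods with limited storage and gives a general algorithm. Section 3 proves the lower bounds. The two methods are presented and analyzed in Sections 4 and 5, and Section 6 contains the conclusions.

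**Notation.**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $e_i$ is the $i$-th canonical vector, and $V^*$ is the conjugate transpose of $V$.
- Logarithms are natural.
- $c$, $c_0$ and $n_0$ are positive absolute constants. The constant $C$ and those implied by $O(\cdot)$ depend only on the parameters $\kappa$ and $\varepsilon$ of Section 2. The values of $c$ and $C$ may change between statements.

## 2 Derivative-free methods with limited storage

Fix $\kappa\ge1$ and $0<\varepsilon\le1/8$. Let $\mathcal F_\kappa$ be the set of continuously differentiable maps $F$ such that $F(0)=0$, the $m$ singular values of $A=J(0)$ lie in $[1,\kappa]$, and

$$\|J(x)-A\|\le \|x\|/8\qquad\text{for }\|x\|\le1. \tag{2}$$

A map with Lipschitz Jacobian takes this form, after translation and scaling, at any point where the Jacobian has full row rank.

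A *call* supplies a vector $b$ with $\|b\|\le1/4$. A correct answer is a point $x$ such that

$$\|x\|\le1\quad\text{and}\quad\|F(x)-b\|\le\varepsilon. \tag{3}$$

For $\|b\|=1/4$ and $\varepsilon=1/8$, these conditions ask us to halve the initial residual with a step at most four times its size.

We measure storage as in [14, 22]. It must be counted in bits, because one real number can encode a whole matrix.

**Definition 2.1.** A *method with $S$ bits* retains only a binary string of length $S$, initially zero. From this string it either answers the current call or chooses a point $x\in\mathbb R^n$. In the second case it receives $F(x)$ exactly, and replaces the string by a function of the old string and of $F(x)$. The rules are arbitrary measurable maps. They may also depend on the current $b$, the number of the call, the number of evaluations made in that call, and a random seed independent of $F$.

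Let $N$ be the least number for which some method with $S$ bits has the following property: for every $F\in\mathcal F_\kappa$ and every sequence of $T$ calls, with probability at least $1/2$ it answers all of them correctly using at most $N$ evaluations in total. We write

$$E_\kappa(S,T)=N/T.$$

Evaluations spent in a set-up phase are included in $N$.

By (2), $\|F(hv)/h-Av\|\le h\|v\|^2/16$ whenever $h>0$ and $\|hv\|\le1$. Thus one evaluation gives a product $Av$ to any prescribed accuracy. We take $h$ small enough for this error to be absorbed in the rounding errors, which are handled by the next proposition.

**Proposition 2.2.** *Let $v\in\mathbb R^d$ with $\|v\|\le R$, and let $\xi>0$. Rounding each coordinate to an adjacent multiple of $\xi/\sqrt d$ changes $v$ by at most $\xi$. The result can be stored in $O(d\log(2+R/\xi))$ bits.*

*Proof.* The error bound is immediate. The $d$ integers to be stored have mean absolute value at most $R/\xi+1$. An integer $w$ has a prefix code of length $O(\log(2+|w|))$, and the logarithm is concave. □

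Our methods for answering calls share the following iteration. They differ only in Step 2.

**Algorithm 1.** *General Algorithm*

Given $b$, set $x_0=0$ and $j\leftarrow0$.

**Step 1:** Evaluate $r_j=F(x_j)-b$. If $\|r_j\|\le\varepsilon$, return $x_j$.

**Step 2:** Compute $g_j$ such that

$$\|g_j-A^Tr_j\|\le\|r_j\|/(16\kappa). \tag{4}$$

**Step 3:** Set $x_{j+1}=x_j-g_j/\kappa^2$ and $j\leftarrow j+1$, and go to Step 1.

**Proposition 2.3.** *For $F\in\mathcal F_\kappa$, Algorithm 1 returns a point satisfying* (3) *after at most $1+4\kappa^2\log(1/\varepsilon)$ iterations.*

*Proof.* We show by induction that $\|x_j\|+4\|r_j\|\le1$. This holds for $j=0$. Put $\rho=\|r_j\|$, $u=\|A^Tr_j\|/\kappa^2$ and $d=g_j/\kappa^2$. Then $\rho/\kappa^2\le u\le\rho$ and

$$\|r_j-AA^Tr_j/\kappa^2\|^2\le\rho^2-\|A^Tr_j\|^2/\kappa^2\le\rho^2-u\rho\le(\rho-u/2)^2.$$

By (4), $\|d-A^Tr_j/\kappa^2\|\le u/(16\kappa)$. Hence $\|d\|\le17u/16\le4\rho$, and the segment from $x_j$ to $x_{j+1}$ lies in the unit ball. Using (2),

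$$\|r_{j+1}\|\le\rho-\frac u2+\frac u{16}+\frac{\|d\|}8\le\rho-\frac{39}{128}u.$$

The decrease is at least $\|d\|/4$, which completes the induction. It is also at least $\rho/(4\kappa^2)$, which bounds the number of iterations. □

Step 2 is reached only when $\|r_j\|>\varepsilon$. Therefore (4) tolerates absolute errors of a fixed size $\xi=\xi(\kappa,\varepsilon)\in(0,1)$ in $r_j$, $g_j$ and $x_{j+1}$. By Proposition 2.2, these vectors occupy $O(n)$ bits.

**Corollary 2.4.** *If $S\ge Cn$, then $E_\kappa(S,T)=O(n)$. If $S\ge Cmn\log m$ and $T\ge n$, then $E_\kappa(S,T)=O(1)$.*

*Proof.* For the first statement, compute each coordinate $\langle Ae_i,r_j\rangle$ of $A^Tr_j$ with one evaluation. For the second, compute the $n$ columns of $A$ once and store them by Proposition 2.2, using $\|A\|_F\le\kappa\sqrt m$. □

## 3 A lower bound on the number of function evaluations

In this section $A$ has orthonormal rows. When $A$ is called *random*, it consists of the first $m$ rows of a uniformly distributed orthogonal matrix $Q\in\mathbb R^{n\times n}$. We put $q=\lfloor n/256\rfloor$.

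We say that $x\ne0$ *reaches* a unit vector $b\in\mathbb R^m$ if

$$\langle Ax,b\rangle\ge\|x\|/8.$$

The next lemma shows that reaching $k$ vectors with $q$ products is exponentially unlikely in $nk$.

**Lemma 3.1.** *Let $n\ge n_0$, and let $B=[b_1,\dots,b_k]$ be a fixed matrix with unit columns and $\|B\|\le6$. Suppose that a deterministic procedure chooses at most $q$ points, each as a function of the products of $A$ with the previous ones. If $A$ is random, the probability that every $b_l$ is reached by one of these points is at most $e^{-c_0nk}$.*

*Proof.* Orthonormalize the points as they are chosen, adding an arbitrary new direction when necessary. This gives $U=[u_1,\dots,u_q]$ with orthonormal columns, whose range contains all the points. Each $u_j$ is a function of $Au_1,\dots,Au_{j-1}$.

Conditionally on $Qu_1,\dots,Qu_{j-1}$, the matrix $Q$ is uniform among the orthogonal matrices having these values. Hence $Qu_j$ is uniform on the unit sphere orthogonal to them. It follows that $QU$ is distributed as the first $q$ columns of $Q$; compare [6, Theorem 3.1]. Since $q<n$, these columns have the same distribution when $Q$ is uniform on $SO(n)$.

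Consequently $\|B^TAU\|_F$ is distributed as $f(Q)=\|B^TQ_{m,q}\|_F$, where $Q_{m,q}$ is the upper left $m\times q$ block of a uniform $Q\in SO(n)$. The function $f$ is $6$-Lipschitz in the Frobenius norm, and

$$\mathbb Ef\le(\mathbb Ef^2)^{1/2}=\sqrt{kq/n}\le\sqrt k/16.$$

If a point in the range of $U$ reaches $b_l$, then $\|U^TA^Tb_l\|\ge1/8$. Thus the event in the statement implies $\|B^TAU\|_F\ge\sqrt k/8$.

An $L$-Lipschitz function on $SO(n)$ satisfies $\mathbb P(f\ge\mathbb Ef+a)\le\exp(-cna^2/L^2)$ for $a>0$ and $n\ge3$; see [16, Chapter 5]. Taking $a=\sqrt k/16$ proves the lemma. □

Given $S$, define

$$k=1+\lfloor 2S/(c_0n)\rfloor.$$

If $S\le cmn$, with $c$ small and $n\ge n_0$, then

$$k\le\min\{m,q/2\},\qquad 2^Se^{-c_0nk}\le e^{-c_0n/2},\qquad \frac qk\ge \frac{cn^2}{S+n}. \tag{5}$$

**Theorem 3.2.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $T\ge m$ and $S\le cmn$,*

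$$E_\kappa(S,T)\ge\frac{cn^2}{S+n}.$$

*The bound already holds for linear maps with orthonormal rows and a sequence of calls known in advance.*

*Proof.* Let $F(x)=Ax$ with $A$ random. Let the calls run cyclically through $e_1/4,\dots,e_k/4$. They contain $\lfloor T/k\rfloor\ge T/(2k)$ complete cycles. By (3), a correct answer to the call $e_l/4$ reaches $e_l$.

Fix the seed. Say that a cycle is *cheap* for $A$ if, starting from some string, the method would answer its $k$ calls correctly with at most $q-k$ evaluations.

For a fixed cycle and a fixed starting string, list the evaluation points and the answers in order, and stop after $q$ points. This is a procedure of the kind considered in Lemma 3.1. Summing over the $2^S$ strings and using (5), a given cycle is cheap with probability at most $e^{-c_0n/2}\le1/8$. By Markov's inequality, with probability at least $3/4$ no more than half of the cycles are cheap. This remains true after averaging over the seed.

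Suppose that the method succeeds within $N$ evaluations with probability at least $1/2$. Then both events occur for some $A$ and some seed. In that run,

$$N\ge\frac12\cdot\frac T{2k}\,(q-k)\ge\frac{Tq}{8k},$$

and (5) gives the result. □

In particular, consider a method that keeps $\ell$ vectors of $\mathbb R^n$ with $p$ bits per entry, where $\ell p\le cm$. It needs $\Omega(n/(\ell p))$ evaluations per call, whatever directions, updates or line searches it uses.

### 3.1 The case of a single system

We now build the sequence of right-hand sides into one system with $m+1$ equations and $n+1$ unknowns. No bound is imposed on the norm of the solution.

Fix a nondecreasing $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$ and $\varphi'\le2$. Fix also a $C^\infty$ map $\Theta:\mathbb R^m\to\mathbb R^m$ with $\Theta(y)=y$ for $\|y\|\le2$ and $\Theta(y)=2e_1$ for $\|y\|\ge3$.

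Let $A$ have orthonormal rows, let $b_0=0$, and let $b_1,\dots,b_T$ be unit vectors. With $P=I-A^TA$, define

$$\gamma(\tau)=\sum_{j=1}^T\varphi(\tau-j+1)(b_j-b_{j-1}),\qquad \lambda(x)=\sqrt{900+\|Px\|^2},$$

$$\Phi(x,\tau)=Ax-\lambda(x)\gamma(\tau),\qquad G(x,\tau)=\Big(\Theta(\Phi(x,\tau)),\ 1-\frac\tau{2T}\Big). \tag{6}$$

On $[j,j+1]$, the curve $\gamma$ runs along the segment from $b_j$ to $b_{j+1}$, and $\gamma(\tau)=b_T$ for $\tau\ge T$. Moreover, $\|\gamma\|\le1$ and $\|\gamma'\|\le4$.

Let $\mathcal G_T$ be the family of all maps (6). Each is $C^\infty$ and satisfies $\|G(0,0)\|=1$. Methods are as in Definition 2.1, with a single call.

**Proposition 3.3.** *Let $T\ge m$, $G\in\mathcal G_T$ and $0<\delta\le1$.*

1. *The connected component of $\{\|G\|\le1\}$ through the origin contains a zero of $G$. The Jacobian of $G$ has full row rank on this component.*
2. *A deterministic method finds a point with $\|G\|\le\delta$ using $n+240T$ evaluations and $O(mn\log(T/\delta))$ bits. Another does so using $240T(n+1)$ evaluations and $O(n\log(T/\delta))$ bits.*

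*Proof.* The path $(30A^T\gamma(\tau),\tau)$, $0\le\tau\le2T$, lies in the level set and ends at a zero. On the level set, $\|\Phi\|$ takes no value in $(1,2]$. Hence $\|\Phi\|\le1$ on the component, where $\Theta$ therefore acts as the identity. Since $A\nabla\lambda=0$, we have $(\partial_x\Phi)A^T=I$. The last row of the Jacobian is $(0,-1/(2T))$, so the rank is $m+1$.

For the second statement, start at the origin and repeat $240T$ times: increase $\tau$ by $1/120$, and replace $x$ by

$$x^+=x-A^T\Phi(x,\tau)+w.$$

Here $w$ is the rounding error, and we arrange that $\|w\|\le\delta/(720T)$. All the iterates satisfy $\|Px\|\le\delta/3$, so $30\le\lambda(x)\le30+\delta/3$. Since $Ax^+=\lambda(x)\gamma(\tau)+Aw$, the iterates are bounded and

$$\|\Phi(x^+,\tau')\|\le120|\tau'-\tau|+\delta.$$

Also $\|\Phi(0,1/120)\|\le1$. Thus $\|\Phi\|\le2$ wherever its value is needed, and one evaluation of $G$ provides it. At the end $\tau=2T$ and $\|G\|\le\delta$.

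The column $Ae_i$ consists of the first $m$ entries of $G(e_i,0)$. We may store the columns once, or recompute them at each step. Proposition 2.2 gives the two storage bounds. □

**Theorem 3.4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $T\ge m$, $nT\le e^{cm}$ and $S\le cmn$. Suppose that, for every $G\in\mathcal G_T$, a method with $S$ bits finds a point with $\|G\|\le1/2$ within $N$ evaluations with probability at least $1/2$. Then*

$$N\ge\frac{cTn^2}{S+n}.$$

*Proof.* We may assume that $N\le nT$ and that the method never makes more than $N$ evaluations. We call its evaluation points and its final answer *queries*. A query $(x,\tau)$ reaches a vector if $x$ does. Take $A$ random, and take $b_1,\dots,b_T$ uniform on the unit sphere, all independent. Let $k$ be as in (5). We define three events.

The first event is that $\langle b_j,b_{j+1}\rangle\ge-1/10$ for all $j$, and $\|[b_i,\dots,b_{i+k-1}]\|\le6$ for all $i\le T-k+1$. We use three standard bounds [20]:

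- for a fixed unit vector $y$ and $a>0$, $\mathbb P(\langle y,b_j\rangle\ge a)\le e^{-ma^2/2}$;
- a standard Gaussian vector in $\mathbb R^m$ has norm less than $\sqrt m/2$ with probability $e^{-\Omega(m)}$;
- a standard Gaussian $m\times k$ matrix with $k\le m$ has norm greater than $3\sqrt m$ with probability at most $e^{-m/2}$.

Writing the $b_j$ as normalized Gaussian vectors, we see that the first event fails with probability at most $3Te^{-\Omega(m)}$.

For $2\le i\le T$, let $G_i$ be obtained from $G$ by replacing its first $m$ entries by $2e_1$ when $\tau>i-1$. The second event is that, for each $i$, no query of the method run on $G_i$ reaches any of $b_i,\dots,b_T$. The map $G_i$ does not depend on these vectors. Since $\|Ax\|\le\|x\|$, this event fails with probability at most $(N+1)T^2e^{-m/128}$.

The third event is that there is no step number and no string from which the next $q$ queries on $G$ reach all of $k$ consecutive vectors $b_i,\dots,b_{i+k-1}$. Fix the seed and vectors $b_j$ satisfying the first event. Because $\|Px\|^2=\|x\|^2-\|Ax\|^2$, the value $G(x,\tau)$ is then a function of $x$, $\tau$ and $Ax$. Lemma 3.1 applies, and by (5) the third event fails with probability at most $(N+1)Te^{-c_0n/2}$.

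For small $c$ and large $n_0$, the hypotheses make the sum of these probabilities less than $1/2$. Hence there is a successful run in which all three events hold. We consider such a run.

Suppose that $\tau\in[j,j+1]$, with $1\le j<T$, and that $\|\Phi(x,\tau)\|<3$. Since $\lambda=\lambda(x)\ge30$, we have $\|Ax-\lambda\gamma(\tau)\|\le\lambda/10$. Therefore $\|Ax\|\le1.1\lambda$ and $\|x\|\le1.5\lambda$. The first event gives $\|\gamma(\tau)\|^2\ge0.45$, so

$$\langle Ax,\gamma(\tau)\rangle\ge0.35\lambda>\|x\|/8.$$

Thus $x$ reaches $b_j$ or $b_{j+1}$. In the same way, if $\tau\ge T$ and $\|\Phi(x,\tau)\|<3$, then $x$ reaches $b_T$. In particular the final answer reaches $b_T$, because $\|G\|\le1/2$ forces both conditions.

Let $N_i$ be the number of the first query that reaches one of $b_i,\dots,b_T$, and let $2\le i\le T$. By the preceding paragraph, $G$ and $G_i$ agree at every query before query $N_{i-1}$. Hence query $N_{i-1}$ also occurs in the run on $G_i$. By the second event, it reaches none of $b_i,\dots,b_T$. It follows that

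$$N_1<N_2<\dots<N_T\le N+1,$$

and that query $N_i$ reaches $b_i$ for every $i$.

The third event now gives $N_{i+k-1}-N_i\ge q$. Adding over disjoint groups of $k$ indices, we obtain $N\ge q\lfloor T/k\rfloor\ge Tq/(2k)$. The result follows from (5). □

The separation stated in the Introduction is the case $m=\lceil n/2\rceil$, $T=n$. These systems are regular on the component described in Proposition 3.3, but not on the whole space. Their conditioning is not uniform in $T$.

## 4 Derivative-Free method with a Coded Jacobian (DF-CJ)

An evaluation gives a combination of the columns of $A$, whereas Step 2 of Algorithm 1 needs a combination of its rows. The method of this section stores sums of entries taken from different rows and columns. A small set of evaluations then cancels the unwanted terms in these sums.

Choose $1\le t<m$ such that $\nu=\binom mt\le n$. Append zero columns to $A$ so that their total number $n'$ is a multiple of $\nu$, with $n\le n'\le2n$. Divide the columns into blocks of size $\nu$.

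Within a block, label the columns by the subsets $I\subset\{1,\dots,m\}$ of size $t$. Write $a_{i,I}$ for the entries and $e_I$ for the corresponding canonical vectors. For a set $K$ and $i\in K$, put

$$\sigma(i,K)=(-1)^{|\{j\in K\,:\,j<i\}|}.$$

We abbreviate $I\cup\{j\}$ to $I+j$ and $I\setminus\{i\}$ to $I-i$.

**Algorithm 2.** *DF-CJ*

**Set-up:** Compute the columns of $A$ one at a time. For each block and each set $K$ of size $t+1$, accumulate and store

$$z_K=\sum_{i\in K}\sigma(i,K)\,a_{i,K-i}.$$

Answer each call by Algorithm 1. Given $r=r_j$, carry out its Step 2 in each block as follows.

**Step 2.1:** For each $I$ of size $t$, set $g_I=\sum_{j\notin I}\sigma(j,I+j)\,r^{(j)}z_{I+j}$, where $r^{(j)}$ denotes the $j$-th coordinate of $r$.

**Step 2.2:** For each $H$ of size $t-1$, use one evaluation to compute $y=Av_H$, where

$$v_H=\sum_{j\notin H}\sigma(j,H+j)\,r^{(j)}e_{H+j}.$$

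For every $i\notin H$, add $\sigma(i,H+i)\,y^{(i)}$ to $g_{H+i}$.

The next lemma is a coordinate form of the classical anticommutation relation between exterior and interior multiplication.

**Lemma 4.1.** *In exact arithmetic, Steps* 2.1 *and* 2.2 *produce $g=A^Tr$.*

*Proof.* Fix a block and a set $I$ of size $t$. Step 2.1 contributes to $g_I$ the amount

$$\sum_{j\notin I}r^{(j)}a_{j,I}+\sum_{j\notin I}\sum_{i\in I}\sigma(j,I+j)\,\sigma(i,I+j)\,r^{(j)}a_{i,I+j-i}.$$

Step 2.2 contributes, through the sets $H=I-i$,

$$\sum_{i\in I}r^{(i)}a_{i,I}+\sum_{j\notin I}\sum_{i\in I}\sigma(i,I)\,\sigma(j,I+j-i)\,r^{(j)}a_{i,I+j-i}.$$

Removing $j$ from $I+j$ changes the sign attached to $i$ exactly when $j<i$. Removing $i$ changes the sign attached to $j$ exactly when $i<j$. Precisely one of these cases occurs, so the double sums cancel. The remaining terms add up to $(A^Tr)_I$. □

The method stores $n'(m-t)/(t+1)$ numbers and uses $n't/(m-t+1)$ evaluations in Step 2. The product of these quantities is less than $4n^2$ for every $t$. For example, if $m=20$, $t=4$ and $n$ is a multiple of $4845$, it stores $3.2n$ numbers instead of $20n$ and uses $4n/17$ evaluations instead of $n$.

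To compare with Theorem 3.2, we must count bits.

**Theorem 4.2.** *Let $2\le t\le m/2$, $\binom mt\le n$ and $F\in\mathcal F_\kappa$. With randomized rounding, DF-CJ can be implemented with $O((mn/t)\log t)$ bits. With probability at least $3/4$ it answers all calls correctly, using $n$ evaluations in the set-up and $O(nt/m)$ in each call.*

*Proof.* The evaluation count follows from Proposition 2.3 once (4) is verified. Let $\xi=\xi(\kappa,\varepsilon)\in(0,1)$ be small, and put $\eta=\xi/\sqrt{n'}$.

In the set-up, round each summand of each $z_K$ to an adjacent multiple of $\eta/(t+1)$, independently and without bias. The resulting errors $\Delta_K$ are independent, have mean zero, and satisfy $|\Delta_K|\le\eta$.

Each entry of $A$ occurs in at most one sum $z_K$. By the Cauchy–Schwarz inequality, the vector of unrounded partial sums always has squared norm at most $(t+1)\|A\|_F^2\le(t+1)m\kappa^2$. It has at least $n'm/(2(t+1))$ coordinates. Hence the stored integers have root mean square $O(t^2)$. As in Proposition 2.2, they occupy $O((mn/t)\log t)$ bits.

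The errors $\Delta_K$ change $g$ by $Xr$, where $X$ is the $n'\times m$ matrix given in each block by

$$X_{I,j}=\sigma(j,I+j)\Delta_{I+j}\quad(j\notin I),\qquad X_{I,j}=0\quad(j\in I).$$

The diagonal entries of $X^TX$ are at most $n'\eta^2=\xi^2$. For $j\ne j'$, the entry $(X^TX)_{jj'}$ is a sum of at most $n'$ products $\pm\Delta_{I+j}\Delta_{I+j'}$. They involve distinct pairs of independent variables, so they are uncorrelated and have mean zero. The off-diagonal part of $X^TX$ therefore has expected squared Frobenius norm at most

$$m^2n'\eta^4=m^2\xi^4/n'\le4\xi^4,$$

because $n'\ge\binom m2\ge m^2/4$. By Markov's inequality, $\|X\|^2\le5\xi^2$ with probability at least $3/4$. This one event controls the error for every $r$.

It remains to store $g$ while it is accumulated. By Cauchy–Schwarz, Step 2.1 gives a vector of norm at most $\sqrt{t+1}\,\|r\|\,\|z+\Delta\|$. Also

$$\sum\|Av_H\|^2\le t\|r\|^2\|A\|_F^2,$$

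where the sum is over all blocks and all $H$. Each coordinate of $g$ receives $t$ terms in Step 2.2, so all intermediate vectors have norm $O(m^2)$. Rounding every update to a multiple of $\eta/(t+1)$ adds a total error of at most $\xi$ and requires $O(n\log m)$ bits. This is within the stated bound, since $\log m\le\log t+m/t$.

The total error in $g$ is bounded by an absolute multiple of $\xi$. For small $\xi$, condition (4) holds. □

**Corollary 4.3.** *Let $n\ge n_0$, $T\ge m$ and $Cn\le S\le cmn$. Put $u=mn/S$ and $t=\lceil C_1u\log u\rceil$, where $C_1=C_1(\kappa,\varepsilon)$ is sufficiently large. If $n\ge\min\{2^m,m^t\}$, then*

$$c\,\frac{n^2}S\le E_\kappa(S,T)\le C\,\frac{n^2}S\,\log\frac{mn}S.$$

*Proof.* The lower bound is Theorem 3.2. We may assume $c\le1/3$, so that $\log u\ge1$. For large $C_1$, the ratio $t/\log t$ exceeds any prescribed multiple of $u$.

If $t\le m/2$, the storage in Theorem 4.2 is therefore at most $S$, and $\binom mt\le\min\{2^m,m^t\}\le n$. The average cost is $n/T+O(nt/m)=O(nt/m)$. If $t>m/2$, Corollary 2.4 gives the cost $O(n)=O(nt/m)$. Finally, $nt/m=O((n^2/S)\log u)$. □

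**Remark 4.4.** Let $t=1$ and let $m$ divide $n$. The blocks are then square, and the only direction used in a block is the residual itself. These are the directions of DF-SAUNE [8], up to scaling. The stored numbers describe the skew-symmetric parts of the blocks. Thus DF-CJ shows what information turns those directions into a convergent method on all of $\mathcal F_\kappa$. Larger values of $t$ exchange part of that information for more directions.

## 5 Derivative-Free method with Krylov Shortcuts (DF-KS)

We now turn to the opposite extreme, $m=n$, and assume $\kappa=1$. Then $A$ is orthogonal, as it is in the square case of Theorem 3.2, and $A^T=A^{-1}$.

A permutation can be inverted by walking forward along a cycle until a stored shortcut leads backward. Here the shortcuts are $k$ random vectors together with their images under a negative power of a unitary matrix. We use complex vectors, so a product with $A$ costs two evaluations.

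**Algorithm 3.** *DF-KS*

Given an even integer $2\le s\le n$, let $k=\lceil C_0(n/s)\log^3n\rceil$, where $C_0$ is a large absolute constant.

**Set-up:** Draw a diagonal matrix $D$ whose diagonal entries $\omega_1,\dots,\omega_n$ are independent and uniform on the unit circle. Independently, draw $V\in\mathbb C^{n\times k}$ with independent standard complex Gaussian entries. With $M=DA$, compute $W=M^{-s}V$. Store $D$, $V$ and $W$.

Answer each call by Algorithm 1. Given the residual $r$, carry out its Step 2 as follows.

**Step 2.1:** Set $y_0=Dr$ and $w_0=0$.

**Step 2.2:** For $j=0,\dots,s-1$, set $w_{j+1}=Mw_j+W(V^*y_j)$ and $y_{j+1}=My_j$.

**Step 2.3:** Set $g=\operatorname{Re}\,w_s/(sk)$.

Solving the recurrence gives

$$\frac{w_s}{sk}=M^{-1}ZDr,\qquad Z=\frac1{sk}\sum_{j=0}^{s-1}M^{-j}VV^*M^j.$$

Since $A^Tr=M^{-1}Dr$, it follows that

$$\|g-A^Tr\|\le\|Z-I\|\,\|r\|. \tag{7}$$

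To bound $Z-I$ we use two known inequalities.

- *The large sieve* [18]. If the numbers $\theta_a/(2\pi)$ are at mutual distance at least $\delta$ modulo $1$, then
$$\sum_a\Big|\sum_{j=0}^{s-1}\alpha_je^{-\mathrm ij\theta_a}\Big|^2\le(s+\delta^{-1})\sum_j|\alpha_j|^2.$$
- *The matrix Chernoff bound* [19]. Let $Z_1,\dots,Z_k$ be independent positive semidefinite $n\times n$ matrices with $\|Z_l\|\le R$ and $\mathbb EZ_l=\beta I$. For $0<\delta<1$,
$$\mathbb P\Big(\Big\|\frac1k\sum_lZ_l-\beta I\Big\|>\delta\beta\Big)\le2n\exp\Big(-\frac{\delta^2k\beta}{3R}\Big).$$

**Lemma 5.1.** *Let $A$ be orthogonal, $n\ge n_0$ and $k\le n$. With probability at least $3/4$, we have $\|Z-I\|\le1/32$ and $\|V\|_F^2\le4n^2\log n$.*

*Proof.* We first show that the eigenvalues of $M$ are well spread. We use spectral averaging and resampling, in the manner of [5].

Fix a closed arc $\Lambda$ of the unit circle, of length $2\pi/s$ and with midpoint $\zeta$. Let $Y$ be the number of eigenvalues of $M$ in $\Lambda$. Then $Y=\sum_i\mu_i(\Lambda)$, where $\mu_i$ is the spectral measure of $M$ at $e_i$.

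For $j\ge1$, the moment $e_i^*M^je_i$ is a polynomial in $\omega_i$ with no constant term. Hence the average of $\mu_i$ over $\omega_i$, with the other phases fixed, is the uniform measure. In particular, the average of $\mu_i(\Lambda)$ is $1/s$.

The number $Y$ also counts the eigenvalues of $(\bar\zeta M+\zeta M^*)/2$ that are at least $\cos(\pi/s)$. Replacing $\omega_i$ by an independent copy changes this Hermitian matrix by a matrix of rank at most two. The new count $Y_i$ therefore satisfies $Y\le Y_i+2$. It has the same distribution as $Y$ and does not depend on $\omega_i$. For $u\ge0$, the function $\psi(u)=\mathbb Ee^{uY}$ thus satisfies

$$\psi'(u)=\sum_i\mathbb E\big[\mu_i(\Lambda)e^{uY}\big]\le e^{2u}\sum_i\mathbb E\big[\mu_i(\Lambda)e^{uY_i}\big]=\frac ns\,e^{2u}\psi(u).$$

Integration gives $\psi(1)\le e^{4n/s}$. Put $K=4n/s+3\log n$. Then $\mathbb P(Y>K)\le n^{-3}$.

Cover the circle by $s$ consecutive arcs of this length. With probability at least $1-n^{-2}$, each contains at most $K$ eigenvalues. Fix such a $D$, and denote the eigenvalues of $M$ by $e^{\mathrm i\theta_a}$.

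Taking the even and the odd arcs separately, we divide the eigenvalues into at most $2K$ groups, each with angular separation at least $2\pi/s$. The large sieve, applied to each group, shows that the positive semidefinite matrix

$$\Gamma=\Big(\frac1s\sum_{j=0}^{s-1}e^{-\mathrm ij(\theta_a-\theta_{a'})}\Big)_{a,a'}$$

satisfies $\|\Gamma\|\le4K$. Its diagonal entries are $1$.

Express $V$ in an orthonormal eigenbasis of $M$. Its entries are still independent standard complex Gaussians. With probability at least $1-n^{-2}$, they all have squared modulus at most $4\log n$, which gives the bound on $\|V\|_F$. Conditionally on this event they remain independent and centered, with a common variance $\beta\in[1-1/n,1]$.

In this basis $Z=k^{-1}\sum_lZ_l$, where

$$Z_l=\operatorname{diag}(Ve_l)\,\Gamma\,\operatorname{diag}(Ve_l)^*.$$

These matrices are independent and positive semidefinite. They satisfy $\mathbb EZ_l=\beta I$ and

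$$\|Z_l\|\le16K\log n\le112\,(n/s)\log^2n.$$

Apply the matrix Chernoff bound with $\delta=1/64$. For large $C_0$, it gives $\|Z-I\|\le1/64+1/n\le1/32$ with conditional probability at least $1-1/n$. □

**Theorem 5.2.** *Let $m=n\ge n_0$, $T\ge n$ and $Cn\le S\le cn^2$. Then*

$$c\,\frac{n^2}S\le E_1(S,T)\le C\,\frac{n^2}S\,\log^4n.$$

*Proof.* The lower bound is Theorem 3.2. For the upper bound, we first count the resources of DF-KS when $k\le n$.

We have $W=(A^TD^*)^sV$. One pass over the $n$ columns of $A$ multiplies a stored $n\times k$ matrix by $A^T$, since $Ae_i$ determines the $i$-th row of the product. The set-up therefore takes $sn$ evaluations. Step 2 takes at most $4s$ evaluations. Only the current $y_j$ and $w_j$ are kept, so $O(nk)$ numbers are stored at any time.

Assume the event of Lemma 5.1. All exact intermediate quantities have norm bounded by a fixed power of $n$. An error committed in one step is afterwards multiplied only by unitary matrices and by a bounded number of factors of polynomial norm. There are $O(n)$ such steps in the computation of $W$ and in Step 2. Hence $O(\log n)$ bits per number, including the entries of $D$ and $V$, keep the total rounding error in $g$ below $\varepsilon/32$. Together with (7), this gives (4) for every residual.

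By Proposition 2.3, all calls are answered correctly with $sn+O(sT)=O(sT)$ evaluations. The storage is

$$O(nk\log n)=O\big((n^2/s)\log^4n\big)$$

bits.

Let $s$ be the least even integer that is at least $C_2(n^2/S)\log^4n$, with $C_2$ large. If $s\le n$, then $k\le n$, the storage is at most $S$, and the cost per call is $O(s)$. If $s>n$, Corollary 2.4 gives the cost $O(n)=O(s)$. □

## 6 Conclusions

The choice in [8] between a method that stores a few vectors and one that stores a matrix reflects a restriction on all derivative-free methods. For large $n$ and $n\le S\le cmn$, the product of the storage and the worst-case number of evaluations per call is at least a constant times $n^2$. The same restriction appears within a single smooth system when $m$ is not too small.

The lower bound is attained up to a constant factor for linear storage, at every ratio $n/m$. It is attained up to logarithmic factors throughout the range $Cn\le S\le cmn$ in two cases: strongly underdetermined systems of bounded condition number, and square systems with an orthogonal Jacobian at the base point.

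We have not determined the trade-off for intermediate storage when the Jacobian is general and $n$ is comparable to $m$. Our lower bound holds there, but we do not claim that it is sharp. The analysis counts evaluations and storage only, and it assumes accurate finite differences. The constants have not been optimized, and the two methods have not been tested numerically.
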